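\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{A sharp cancellation threshold under quadratic-form positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider pairs \((X,Y)\) of random vectors whose joint law is symmetric and has a non-negative quadratic form, and we take the worst case over all norms in dimension \(d\). For unit vectors and fixed \(\tau>0\), the largest possible probability that \(\norm{X+Y}\le\tau/\log d\) tends to \(\min\{1,\frac12+\frac{\tau}{4\pi}\}\) as \(d\to\infty\). For every fixed \(r>0\), the best constant in \(\norm{X-Y}_{L_r}\le C\norm{X+Y}_{L_r}\) is asymptotic to \(\frac1\pi\log d\). Uniformly in \(r\ge1\) and \(d\ge1\), it has order \(\log(2+d/r)\).
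\end{abstract}

\section{Introduction}

Let \(X\) and \(Y\) be random vectors with a common distribution in a real normed space. If they are independent, their sum cannot be much smaller than their difference. \citet{Buja1994} proved in this case that
\begin{equation}\label{eq:basic}
   \E\norm{X-Y}^r\le\E\norm{X+Y}^r
\end{equation}
for the \(\ell_p\) norms with \(1\le p\le2\) and \(0<r\le p\), and \citet{LST2013} extended this to negative definite functions. In an arbitrary norm, the triangle inequality gives \eqref{eq:basic} with an extra factor \(2^{\max\{r,1\}}\). The graph-theoretic method of \citet{Katona1969} shows that independent and identically distributed unit vectors satisfy
\begin{equation}\label{eq:katona}
   \PP(\norm{X+Y}<2/3)\le1/2
\end{equation}
in every norm. Related inequalities appear in \citet{LiMadiman2019} and \citet{NaorOleszkiewicz2020}.

\citet{Pang2026} replaced independence by the assumption that the joint law is symmetric and has a non-negative quadratic form. On the real line, that paper shows that \eqref{eq:basic} holds throughout this class exactly when \(0<r\le2\), which is the same range as for independent variables.

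We determine how far this replacement can be carried in general norms. Both dimension-free bounds above fail, and the failure has an exact limit. In dimension \(d\to\infty\), the largest probability that two such unit vectors satisfy \(\norm{X+Y}\le\tau/\log d\) tends to
\[
   \min\Bigl\{1,\ \frac12+\frac{\tau}{4\pi}\Bigr\}
\]
for every \(\tau>0\) (Theorem \ref{thm:tail}). Thus almost certain cancellation becomes possible at the scale \(2\pi/\log d\). For each fixed \(r>0\), the factor needed in \eqref{eq:basic} is asymptotic to \((\frac1\pi\log d)^r\). We also find the order of its \(r\)-th root uniformly in \(r\ge1\) and \(d\) (Theorem \ref{thm:moments}).

The closest earlier result in general norms is the average John theorem of \citet{Naor2021}. It transfers spectral gap inequalities from Hilbert space to any \(d\)-dimensional norm with a loss \(O(\log d)\), so a logarithmic upper bound is to be expected here. It does not identify a leading constant. Moreover, its extremal examples are expander graphs, whose adjacency matrices have trace zero and so are not positive semi-definite. Our upper bounds use the interpolation map of \citet{Daher1995}, which was applied to general finite-dimensional norms by \citet{ANNRW2018}. We obtain the exact constant by a reflection argument and by applying the map to nearest-point residuals. The matching examples use Kneser graphs, the Chebyshev approximation of the AND function due to \citet{NisanSzegedy1994}, and a complex-analytic estimate for polynomials in the spirit of \citet{BEK1999}.

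\section{Model}

Let \(E\) be a finite-dimensional real normed space. We call a pair \((X,Y)\) of \(E\)-valued random vectors \emph{positive} if \((X,Y)\) and \((Y,X)\) have the same law and
\[
   \E\{f(X)f(Y)\}\ge0
\]
for every bounded Borel function \(f:E\to\R\). For \(E=\R\), this covers the discrete model and the density model of \citet{Pang2026}. Applying the same Borel map to \(X\) and \(Y\) preserves positivity. A finitely supported pair is positive exactly when its probability matrix is positive semi-definite. In that case \(\E K(X,Y)\ge0\) for every positive semi-definite kernel \(K\).

For \(\delta>0\), define
\[
   p_d(\delta)=\sup\PP(\norm{X+Y}\le\delta),
\]
where the supremum is over all \(E\) with \(\dim E\le d\) and all positive pairs in \(E\) with \(\norm X=\norm Y=1\). For \(r>0\), write \(\norm Z_{L_r}=(\E\norm Z^r)^{1/r}\). Let \(C_r(d)\) be the least constant such that
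\[
   \norm{X-Y}_{L_r}\le C_r(d)\norm{X+Y}_{L_r}
\]
whenever \(\dim E\le d\) and \((X,Y)\) is a positive pair in \(E\) with \(\E\norm X^r<\infty\). It suffices to test this inequality on finitely supported pairs. Indeed, there are finite-valued Borel maps \(q_l\) with \(q_l(x)\to x\) and \(\norm{q_l(x)}\le\norm x\), and dominated convergence applies.

We say that \(E\) is \emph{\(D\)-Euclidean} if it has a Euclidean norm with \(\abs x\le\norm x\le D\abs x\). By John's theorem, \(E\) is \(\sqrt d\)-Euclidean when \(\dim E\le d\). Logarithms are natural, and
\[
   \Theta(z)=\frac{1+z}{1-z}.
\]

\begin{remark}
Independent and identically distributed pairs are positive. To obtain \eqref{eq:katona} for them, take a large independent sample and join two of its members when their sum has norm less than \(2/3\). Since \(2x=(x+y)+(x+z)-(y+z)\), the graph has no triangle. By Mantel's theorem, its edge density is at most \(1/2+o(1)\).
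\end{remark}

\section{Lemmas}

Lemmas \ref{lem:interpolation} and \ref{lem:kernel} give the upper bounds. Lemmas \ref{lem:measure}--\ref{lem:example} give the examples.

Let \(\norm\cdot\) be a norm on \(\CC^d\), and let \(\abs\cdot\) be the standard Euclidean norm, with real inner product \(\langle\cdot,\cdot\rangle\). For \(0<\theta<1\), let \(\norm\cdot_\theta\) be the complex interpolation norm, with \(\norm\cdot\) at \(\theta=0\) and \(\abs\cdot\) at \(\theta=1\). A star denotes the dual norm for the pairing \(g\cdot u=\sum_i g_iu_i\). The duality theorem \citep[Corollary 4.5.2]{BerghLofstrom1976} states that \(\norm\cdot_\theta^*\) is the interpolation norm between \(\norm\cdot^*\) and \(\abs\cdot\). We call \((u,g)\) a \emph{norming pair} if \(\norm u_\theta=\norm g_\theta^*=g\cdot u=1\).

\begin{lemma}\label{lem:interpolation}
One can assign a Euclidean unit vector \(\phi(u,g)\) to every norming pair so that the following holds. If \((u_1,g_1)\) and \((u_2,g_2)\) are norming pairs and \(h_0=\frac12\re(g_1\cdot u_2+g_2\cdot u_1)<1\), then
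\[
   \Theta\bigl(\langle\phi(u_1,g_1),\phi(u_2,g_2)\rangle\bigr)
   \le\frac{\Theta(h_0)}{\sin(\pi\theta/2)}.
\]
\end{lemma}

\begin{proof}
Fix a norming pair \((u,g)\). Taking weak-star limits of nearly extremal functions, we obtain bounded analytic \(\CC^d\)-valued functions \(F,G\) on \(0<\re z<1\) with \(F(\theta)=u\) and \(G(\theta)=g\), whose boundary values satisfy, almost everywhere,
\[
   \norm F,\ \norm G^*\le1\quad\text{on }\re z=0,
   \qquad
   \abs F,\ \abs G\le1\quad\text{on }\re z=1.
\]
The function \(G\cdot F\) is bounded by \(1\) and equals \(1\) at \(\theta\), so it is constant. Hence \(G=\overline F\) almost everywhere on \(\re z=1\). By Morera's theorem and bounded convergence, \(F\) and \(G\) extend analytically to \(0<\re z<2\), with \(G(z)=\overline{F(2-\bar z)}\). Put \(\phi(u,g)=F(1)\). Then \(\abs{F(1)}^2=G(1)\cdot F(1)=1\).

For two norming pairs, let
\[
   h=\tfrac12(G_1\cdot F_2+G_2\cdot F_1),
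   \qquad
   H(z)=\tfrac12\{h(z)+h(2-z)\}.
\]
We have \(\abs h\le1\) on the original strip and \(h(2-\bar z)=\overline{h(z)}\). Therefore \(\abs H\le1\) on the double strip, and \(H=\re h\) on its real axis. In particular, \(H(\theta)=h_0\) and \(H(1)=\langle F_1(1),F_2(1)\rangle\). Since \(h_0<1\), the maximum principle shows that \(H\) omits the value \(1\).

The map \(w(z)=\tan(\pi(1-z)/4)\) takes the double strip conformally onto the unit disc, and \(w(2-z)=-w(z)\). Hence \(H\) is an analytic function of \(w^2\), and \(\re\Theta(H)\) is a non-negative harmonic function of \(w^2\). Harnack's inequality gives
\[
   \Theta(H(1))\le\frac{1+w(\theta)^2}{1-w(\theta)^2}\,\Theta(H(\theta))
   =\frac{\Theta(h_0)}{\sin(\pi\theta/2)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:kernel}
Let \(0<\gamma<1\), and let \(D\) be sufficiently large in terms of \(\gamma\). If \(E\) is \(D\)-Euclidean and \(S\subseteq E\setminus\{0\}\) is finite, then there is a positive semi-definite kernel \(K:S^2\to(-1,1)\) such that
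\begin{equation}\label{eq:kernel}
   \Theta(K(x,y))\le\gamma+(1+\gamma)\frac{\log D}{\pi}\,
   \frac{\norm{x+y}}{\sqrt{\norm x\norm y}},
   \qquad x,y\in S.
\end{equation}
\end{lemma}

\begin{proof}
Complexify \(E\) by setting \(\norm{x+iy}=\max_\varphi\norm{x\cos\varphi+y\sin\varphi}\). In suitable coordinates, \(\abs z\le\norm z\le2D\abs z\). Let \(\theta=(\log D)^{-1/2}\). The interpolation inequality for the identity map gives
\begin{equation}\label{eq:norms}
   (2D)^{-\theta}\norm z\le\norm z_\theta\le\norm z.
\end{equation}

For \(x\in S\) and \(0\le t<\norm x\), let
\[
   \Delta_x(t)=\min\{\norm{x-p}_\theta:\norm p\le t\}>0.
\]
Choose a minimizer \(p\), and put \(u_{x,t}=(x-p)/\Delta_x(t)\). By the separation theorem, there is \(g_{x,t}\) with \(\norm{g_{x,t}}_\theta^*=1\) and
\begin{equation}\label{eq:separation}
   \re(g_{x,t}\cdot x)-t\norm{g_{x,t}}^*=\Delta_x(t).
\end{equation}
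It follows that \(\re(g_{x,t}\cdot u_{x,t})\ge1\), so \((u_{x,t},g_{x,t})\) is a norming pair. Write
\[
   \phi_{x,t}=\phi(u_{x,t},g_{x,t}),
   \qquad
   \ell_x(t)=\frac{\norm{g_{x,t}}^*}{\Delta_x(t)}.
\]
The function \(\Delta_x\) is convex and Lipschitz, and \(\Delta_x(t')\ge\re(g_{x,t}\cdot x)-t'\norm{g_{x,t}}^*\) for all \(t'\). Thus \(-\norm{g_{x,t}}^*\) is a subgradient at \(t\), and so it is monotone in \(t\). Consequently \(\ell_x\) is Riemann integrable on \([0,(1-\theta)\norm x]\) and equals \(-(\log\Delta_x)'\) almost everywhere. By \eqref{eq:norms},
\begin{equation}\label{eq:budget}
   \int_0^{(1-\theta)\norm x}\ell_x(t)\dd t
   =\log\frac{\Delta_x(0)}{\Delta_x((1-\theta)\norm x)}
   \le B,
   \qquad B=\log\frac{(2D)^\theta}{\theta}.
\end{equation}

Now let \(x,y\in S\) and \(t<\norm x\le\norm y\). Equation \eqref{eq:separation} gives
\[
   \re(g_{x,t}\cdot u_{y,t})
   \le-\frac{\Delta_x(t)}{\Delta_y(t)}\{1-\ell_x(t)\norm{x+y}\},
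\]
and the same holds with \(x\) and \(y\) exchanged. Put \(s=\{\ell_x(t)+\ell_y(t)\}\norm{x+y}\). If \(s<1\), the arithmetic--geometric mean inequality shows that the number \(h_0\) in Lemma \ref{lem:interpolation} is at most \(-\sqrt{1-s}\). Hence
\[
   \Theta(h_0)\le\frac{s}{(1+\sqrt{1-s})^2}\le\frac{s}{4(1-s)}.
\]
Let \(\nu=4\sin(\pi\theta/2)\), which is less than \(1\) for large \(D\). Lemma \ref{lem:interpolation} yields
\begin{equation}\label{eq:concave}
   \frac{1+\langle\phi_{x,t},\phi_{y,t}\rangle}{2}\le\frac{s}{\nu+(1-\nu)s}.
\end{equation}
This also holds when \(s\ge1\), because the right-hand side is then at least \(1\). The right-hand side is concave and increasing in \(s\).

For \(\varepsilon>0\), let \(I_x=\varepsilon\mathbb Z\cap[0,(1-\theta)\norm x]\). Consider the unit vectors \(\abs{I_x}^{-1/2}(\phi_{x,t})_{t\in I_x}\), extended by zero to the other \(t\in\varepsilon\mathbb Z\). Let \(K_0\) be a subsequential limit of their Gram matrices as \(\varepsilon\downarrow0\). For \(\norm x\le\norm y\), Jensen's inequality, \eqref{eq:budget} and \eqref{eq:concave} show that \(K_0(x,y)=k\sqrt{\norm x/\norm y}\), where \(\abs k\le1\) and
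\begin{equation}\label{eq:averaged}
   \frac{1+k}2\le\frac{\bar s}{\nu+(1-\nu)\bar s},
   \qquad
   \bar s=\frac{2B\norm{x+y}}{(1-\theta)\norm x}.
\end{equation}

Set \(K=(1-\gamma)K_0\) and \(\delta=\norm{x+y}/\sqrt{\norm x\norm y}\). Since \(\Theta(K)\le2/\gamma\), it remains to prove \eqref{eq:kernel} when \(\delta\le2\pi/(\gamma\log D)\). Uniformly in this range, as \(D\to\infty\), we have \(\norm x/\norm y\to1\) and
\[
   \bar s=(2+o(1))\,\delta\,\theta\log D=o(1),
   \qquad
   \nu=(2\pi+o(1))\theta.
\]
Thus \eqref{eq:averaged} gives
\[
   \Theta(k)\le\frac{\bar s}{\nu(1-\bar s)}=(1+o(1))\frac{\delta\log D}\pi.
\]
Finally, \(K(x,y)=\rho k\) with \(\rho=1-\gamma+o(1)\), and
\[
   \Theta(\rho k)=\frac{\Theta(k)+\Theta(-\rho)}{1+\Theta(k)\Theta(-\rho)}
   \le\Theta(k)+\frac{\gamma}{2-\gamma}+o(1).
\]
This proves \eqref{eq:kernel} for large \(D\).
\end{proof}

The next lemma represents a slowly decaying alternating sequence by moments on an interval that stays away from \(-1\). For \(0<\lambda<1\), let \(B_{i,\lambda}\) be binomial with parameters \(i\) and \(\lambda\). For an integer \(N\ge1\), define
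\[
   \alpha_i=(-1)^i\,\E\Bigl(1-\frac{B_{i,\lambda}}{\lambda N}\Bigr)_+,
   \qquad i\ge0.
\]
Then
\begin{equation}\label{eq:alpha}
   \alpha_0=1,
   \qquad
   \abs{\alpha_i}\le\PP(B_{i,\lambda}<\lambda N),
   \qquad
   \abs{\alpha_i+\alpha_{i+1}}\le\frac1N.
\end{equation}

\begin{lemma}\label{lem:measure}
Let \(0<\mu\le1\), \(\kappa=(1-\mu)/(1+\mu)\), and \(\beta>\pi\mu\). There are \(\lambda\in(0,1)\) and \(c>0\) such that, for all large \(N\), some signed measure \(\sigma\) on \([-\kappa,1]\) has total variation at most \(e^{\beta N}\) and satisfies
\[
   \Bigl|\int t^i\,\sigma(\mathrm dt)-\alpha_i\Bigr|\le e^{-cN}
   \qquad\text{for every }i\ge0.
\]
\end{lemma}

\begin{proof}
Choose \(0<\lambda<\mu/2\) so that \(\beta_1=\beta/(\pi\sqrt{\mu^2+4\lambda^2})\) exceeds \(1\). Then choose \(\rho\in(0,1)\) with \(\log(1/\rho)<\beta_1(1-\rho)\).

Let \(h(t)=\sum_i h_it^i\) be a real polynomial with \(\sum_i\abs{h_i}\le1\) and \(\abs h\le e^{-\beta N}\) on \([-\kappa,1]\). The map \(t\mapsto\arcsin(\Theta(t)/\mu)\) takes the unit disc, slit along \([-\kappa,1]\), conformally onto the strip \(0<\re z<\pi/2\). Therefore
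\[
   \omega(t)=\frac2\pi\re\arcsin\frac{\Theta(t)}\mu
\]
is harmonic on the slit disc, takes values in \((0,1)\), and tends to \(0\) at every point of the unit circle other than \(1\). The maximum principle gives \(\abs{h(t)}\le e^{-\beta N\omega(t)}\).

Take \(t=-(1-\lambda+\lambda z)\) with \(\abs z=\rho\), and put \(v=\Theta(t)\). Then \(\abs v\le2\lambda<\mu\), so \(t\) is not on the slit, and
\[
   \re v\ge\frac{1-\abs t}{1+\abs t}\ge\frac{\lambda(1-\rho)}2.
\]
Write \(v=\mu\sin(a+ib)\) with \(a=\pi\omega(t)/2\). Since \(\abs v\ge\mu\abs{\sinh b}\),
\[
   \re v=\mu\sin a\cosh b\le a\sqrt{\mu^2+4\lambda^2}.
\]
It follows that \(\abs{h(t)}\le e^{-\beta_1\lambda N(1-\rho)}\).

The coefficient of \(z^l\) in \(h(-(1-\lambda+\lambda z))\) is \(\sum_i h_i(-1)^i\PP(B_{i,\lambda}=l)\). Multiply it by \(1-l/(\lambda N)\) and sum over \(0\le l<\lambda N\). Cauchy's estimate gives
\[
   \Bigl|\sum_i h_i\alpha_i\Bigr|
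   \le(\lambda N+1)\rho^{-\lambda N}e^{-\beta_1\lambda N(1-\rho)}\le e^{-cN}
\]
for a fixed \(c>0\) and all large \(N\). By homogeneity, every real polynomial satisfies
\[
   \Bigl|\sum_i h_i\alpha_i\Bigr|
   \le e^{-cN}\sum_i\abs{h_i}+e^{\beta N}\max_{[-\kappa,1]}\abs h.
\]
Apply the Hahn--Banach theorem in \(\ell_1\oplus C[-\kappa,1]\). It gives numbers \(\varepsilon_i\) with \(\abs{\varepsilon_i}\le e^{-cN}\), and a measure \(\sigma\) of total variation at most \(e^{\beta N}\), such that \(\sum_i h_i\alpha_i=\sum_i h_i\varepsilon_i+\int h\dd\sigma\) for all \(h\). Now take \(h(t)=t^i\).
\end{proof}

We next describe the joint law behind the examples. Let \(j,n,m,M\) be positive integers with \(n\ge2j\), and let \(\V\) be the family of \(j\)-element subsets of \(\{1,\ldots,n\}\). A \emph{state} is a sequence
\[
   u=(b_i,b_i',s_i)_{i=1}^m,
   \qquad b_i,b_i'\in\V,\quad b_i\cap b_i'=\varnothing,\quad s_i\in\{0,\ldots,M\}.
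\]
Its \emph{label} is \(b=(b_i)\in\V^m\). We use two operations on states.
\begin{itemize}
\item In a \emph{walk step}, every \(s_i\) independently moves by \(+1\) or \(-1\) with equal probabilities. An attempt to move above \(M\) has no effect. An attempt to move below \(0\) leaves \(s_i=0\) and replaces \(b_i'\) by a uniform member of \(\V\) disjoint from \(b_i\).
\item A \emph{swap at \(i\)} exchanges \(b_i\) and \(b_i'\). It is allowed only when \(s_i=M\).
\end{itemize}
Choose \(i\) uniformly, and let \(U_0\) be a uniform state with \(s_i=M\). Let \(V_0\) be its swap at \(i\). Obtain \(U\) and \(V\) from \(U_0\) and \(V_0\) by one walk step each, taken independently. The law of \((U,V)\) is symmetric. Below, \(\norm\cdot_2\) refers to the uniform probability measure on states.

\begin{lemma}\label{lem:chain}
Every real function \(f\) on the states satisfies
\[
   \E\{f(U)f(V)\}\ge-\Bigl(\frac j{n-j}+\frac{(M+2)^2}{\sqrt m}\Bigr)\norm f_2^2.
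\]
\end{lemma}

\begin{proof}
Let \(R\) be the symmetric transition operator of the walk on one triple \((b_i,b_i',s_i)\), and let \(\Pi\) be conditional expectation given \(b_i\). On functions that do not depend on \(b_i'\), the operator \(R\) is the walk on a path with holding at both ends. Its eigenvalues are \(\cos\frac{l\pi}{M+1}\), \(0\le l\le M\), and \(l=0\) corresponds to the range of \(\Pi\). On functions with mean zero in \(b_i'\), it is the same walk killed below \(0\), with eigenvalues \(\cos\frac{(2l+1)\pi}{2M+3}\), \(0\le l\le M\). Hence \(R\Pi=\Pi R=\Pi\) and
\[
   \norm{R(I-\Pi)}\le\cos\frac\pi{2M+3}\le e^{-1/(M+2)^2}.
\]

Assume that \(\norm f_2=1\), and put \(g=R^{\otimes m}f\). Let \(\Pi_i\) act as \(\Pi\) on the \(i\)-th triple. Decomposing \(f\) into joint eigenspaces of the \(\Pi_i\) gives
\begin{equation}\label{eq:influence}
   \sum_{i=1}^m\norm{g-\Pi_ig}_2^2\le\max_{l\ge0}l\,e^{-2l/(M+2)^2}\le\frac{(M+2)^2}4.
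\end{equation}
Let \(W_ig(u)\) be \(M+1\) times the value of \(g\) at the swap of \(u\) at \(i\) if \(s_i=M\), and zero otherwise. Then \(\norm{W_i}\le M+1\) and
\[
   \E\{f(U)f(V)\}=\E\{g(U_0)g(V_0)\}=\frac1m\sum_{i=1}^m\langle g,W_ig\rangle.
\]
On the range of \(\Pi_i\), the operator \(\Pi_iW_i\Pi_i\) replaces \(b_i\) by a uniform disjoint member of \(\V\). This is the random walk on the Kneser graph, whose least eigenvalue is \(-j/(n-j)\) \citep{Lovasz1979}. Since \(\norm g_2\le1\),
\[
   \langle g,W_ig\rangle\ge-\frac j{n-j}-2(M+1)\norm{g-\Pi_ig}_2.
\]
Average over \(i\), and use \eqref{eq:influence} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:example}
Let \(\mu\in(0,1]\) be rational, and let \(\tau>2\pi\mu\). For all large \(N\), some normed space of dimension at most \(e^{\tau N}\) contains a finitely supported positive pair of unit vectors with
\[
   \PP\Bigl(\norm{X+Y}\le\frac1N+\frac8{N^2}\Bigr)\ge\frac{1+\mu}2-\frac1{N^2}.
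\]
\end{lemma}

\begin{proof}
Fix \(\beta\in(\pi\mu,\tau/2)\), and take \(\kappa,\lambda,c,\sigma\) from Lemma \ref{lem:measure}. If \(\mu<1\), fix \(j,n\) with \(j/(n-j)=\kappa\). If \(\mu=1\), take \(j=1\) and \(n=N^3\). In both cases, let \(M=N^4\) and \(m=N^{22}\). Then \(\kappa\le j/(n-j)\), and for large \(N\) Lemma \ref{lem:chain} gives
\begin{equation}\label{eq:almost-positive}
   \E\{f(U)f(V)\}\ge-(\kappa+N^{-2})\norm f_2^2.
\end{equation}
We shall represent each state by a function on \(\V^m\), with the supremum norm, so that a swap almost reverses the function and a walk step almost preserves it.

\emph{Step 1: the functions.}
For \(a,b\in\V^m\), let \(Z_{ab}\) be a sum of \(m\) independent Bernoulli variables with means \(1-\abs{a_i\cap b_i}/j\), and define
\[
   A(a,b)=\E\,\alpha_{Z_{ab}}.
\]
Then \(\abs A\le1\) and \(A(b,b)=1\). Let \(\dist(a,b)\) be the number of indices with \(a_i\ne b_i\), and put \(L=4jN\). By \eqref{eq:alpha}, \(\abs{A(a,b)}\le\PP(Z'<\lambda N)\), where \(Z'\) is a sum of independent Bernoulli variables with \(\E Z'=\lambda\E Z_{ab}\ge\lambda\dist(a,b)/j\). Since \(\E2^{-Z'}\le e^{-\E Z'/2}\),
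\begin{equation}\label{eq:decay}
   \abs{A(a,b)}\le2^{\lambda N}e^{-2\lambda N}\le e^{-\lambda N}
   \qquad\text{if }\dist(a,b)\ge L.
\end{equation}

Let \(k=\lceil\sqrt L\log^2N\rceil\), let \(T_k\) be the Chebyshev polynomial of degree \(k\), and set
\[
   \psi(x)=\frac{T_k(1+(1-x)/L)}{T_k(1+1/L)}.
\]
For large \(N\), the denominator is at least \(\frac12(1+L^{-1/2})^k\ge N^2\). Hence \(\psi(0)=1\) and
\[
   \abs\psi\le1\text{ on }[0,L],
   \qquad
   \abs\psi\le N^{-2}\text{ on }[1,L],
   \qquad
   \abs\psi\le(2m)^k=e^{o(N)}\text{ on }[0,m].
\]
Markov's inequality for polynomials gives \(\abs{\psi'}\le2k^2/L\) on \([0,L]\).

For a state \(u\) with label \(b\), define
\[
   Q_u(a)=\sum_{i=1}^m\Bigl(1-\one_{\{a_i=b_i\}}-\frac{s_i}M\one_{\{a_i=b_i'\}}\Bigr),
   \qquad
   \Phi_u(a)=A(a,b)\,\psi(Q_u(a)).
\]
Each summand of \(Q_u\) lies in \([0,1]\) and vanishes when \(a_i=b_i\). Thus \(0\le Q_u(a)\le\dist(a,b)\). By \eqref{eq:decay}, for large \(N\),
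\begin{equation}\label{eq:far}
   \abs{\Phi_u(a)}\le N^{-2}\qquad\text{if }\dist(a,b)\ge L.
\end{equation}
It follows that \(\norm{\Phi_u}_\infty=\Phi_u(b)=1\).

\emph{Step 2: the two operations.}
Suppose first that \(v\) arises from \(u\) by a walk step. The label is unchanged. If \(\dist(a,b)<L\), then \(\abs{Q_u(a)-Q_v(a)}\le L/M\), because \(b_i'\) changes only while \(s_i=0\). Hence \(\abs{\Phi_u(a)-\Phi_v(a)}\le2k^2/M\le2N^{-2}\). Together with \eqref{eq:far}, this gives
\begin{equation}\label{eq:walk}
   \norm{\Phi_u-\Phi_v}_\infty\le2N^{-2}.
\end{equation}

Suppose next that \(v\) arises from \(u\) by a swap at \(i\), and let \(\tilde b\) be its label. Since \(s_i=M\), we have \(Q_u=Q_v\). If \(\dist(a,b)\) and \(\dist(a,\tilde b)\) are both at least \(L\), then \eqref{eq:far} applies to both functions. Otherwise \(Q_u(a)\le L\), and there are two cases. If \(a_i\notin\{b_i,b_i'\}\), then \(Q_u(a)\ge1\), so both functions again have absolute value at most \(N^{-2}\) at \(a\). If \(a_i\in\{b_i,b_i'\}\), then \(Z_{ab}\) and \(Z_{a\tilde b}\) can be coupled to differ by exactly \(1\), and \eqref{eq:alpha} gives \(\abs{A(a,b)+A(a,\tilde b)}\le1/N\). Therefore
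\begin{equation}\label{eq:swap}
   \norm{\Phi_u+\Phi_v}_\infty\le1/N.
\end{equation}

\emph{Step 3: the dimension.}
For \(t\in[-\kappa,1]\), consider the matrix
\[
   P_t(a,b)=\E\,t^{Z_{ab}}=\prod_{i=1}^m\Bigl(t+(1-t)\frac{\abs{a_i\cap b_i}}j\Bigr).
\]
Its \(i\)-th factor equals
\[
   t+(1-t)\frac jn+\frac{1-t}j\Bigl\langle\one_{a_i}-\frac jn\one,\ \one_{b_i}-\frac jn\one\Bigr\rangle,
\]
and \(t+(1-t)j/n\ge0\) because \(t\ge-j/(n-j)\). Thus \(P_t\) is positive semi-definite with unit diagonal. By Lemma \ref{lem:measure}, \(A\) is entrywise within \(e^{-cN}\) of \(\int P_t\,\sigma(\mathrm dt)\). The latter is a difference of two positive semi-definite matrices with diagonal entries at most \(e^{\beta N}\).

We use the inner-product form of the lemma of \citet{JL1984}. It states that, for \(0<\varepsilon<1\), a positive semi-definite matrix of order \(q\ge2\) with diagonal entries at most \(1\) is entrywise within \(\varepsilon\) of a matrix of rank \(O(\varepsilon^{-2}\log q)\). Here \(\log q=m\log\abs\V=N^{O(1)}\). Put \(\eta=N^{-2}(2m)^{-k}=e^{-o(N)}\), and apply this to both matrices, after rescaling, with \(\varepsilon=\eta e^{-\beta N}/3\). Since \(e^{-cN}\le\eta/3\) for large \(N\), we obtain a matrix \(A'\) with
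\[
   \abs{A'-A}\le\eta,
   \qquad
   \operatorname{rank}A'\le e^{2\beta N+o(N)}.
\]

Define \(x_u(a)=A'(a,b)\psi(Q_u(a))\), so that \(\norm{x_u-\Phi_u}_\infty\le N^{-2}\). Each \(\psi(Q_u)\) is a polynomial of degree at most \(k\) in the \(m\abs\V\) functions \(a\mapsto\one_{\{a_i=e\}}\), \(e\in\V\). There are at most \((m\abs\V+1)^k=e^{o(N)}\) monomials of such degree. Hence the span \(E\) of all the \(x_u\) has dimension at most \(e^{2\beta N+o(N)}\le e^{\tau N}\). Give \(E\) the supremum norm, and put \(y_u=x_u/\norm{x_u}_\infty\). Then \(\norm{y_u-\Phi_u}_\infty\le2N^{-2}\). By \eqref{eq:walk} and \eqref{eq:swap}, almost surely,
\[
   \norm{y_U+y_V}_\infty\le N^{-1}+8N^{-2}.
\]

\emph{Step 4: the law.}
With probability \(1/(1+\kappa+N^{-2})\), let \((X,Y)=(y_U,y_V)\). Otherwise, let \(X=Y=y_u\) for a uniform state \(u\). This pair is positive by \eqref{eq:almost-positive}. Finally,
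\[
   \frac1{1+\kappa+N^{-2}}\ge\frac1{1+\kappa}-\frac1{N^2}=\frac{1+\mu}2-\frac1{N^2}.\qedhere
\]
\end{proof}

The last lemma is needed only for the uniform upper bound in Theorem \ref{thm:moments}(ii).

\begin{lemma}\label{lem:pisier}
There is an absolute constant \(c_0\) with the following property. Every normed space \(E\) of dimension at most \(d\) has a Euclidean norm such that, for every \(t\ge1\), the unit balls of \(E\) and \(E^*\) can each be covered by at most \(e^{c_0d/t}\) balls of radius \(t\), taken in this Euclidean norm and in its dual, respectively.
\end{lemma}

\begin{proof}
This is the case of exponent \(1\) in \citet[Corollary 7.16]{Pisier1989}.
\end{proof}

\section{Main results}

\begin{theorem}\label{thm:tail}
For every \(\tau>0\),
\[
   \lim_{d\to\infty}p_d\Bigl(\frac\tau{\log d}\Bigr)=\min\Bigl\{1,\ \frac12+\frac\tau{4\pi}\Bigr\}.
\]
\end{theorem}

\begin{proof}
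We begin with the upper bound. Fix \(\gamma\in(0,1)\), let \(d\) be large, and let \((X,Y)\) be a finitely supported positive pair of unit vectors in dimension at most \(d\). Take \(K\) from Lemma \ref{lem:kernel} with \(D=\sqrt d\). On the event \(\norm{X+Y}\le\delta\),
\[
   K(X,Y)\le1-\frac2{1+w},
   \qquad
   w=\gamma+(1+\gamma)\frac{\delta\log d}{2\pi}.
\]
Elsewhere \(K(X,Y)\le1\). Since \(\E K(X,Y)\ge0\), we get
\[
   \PP(\norm{X+Y}\le\delta)\le\frac{1+w}2.
\]
The same bound holds for an arbitrary positive pair of unit vectors: round both vectors to a finite \(\varepsilon\)-net of the sphere, apply the bound with \(\delta+2\varepsilon\), and let \(\varepsilon\downarrow0\). Now take \(\delta=\tau/\log d\), let \(d\to\infty\), and let \(\gamma\downarrow0\).

For the lower bound, choose a rational \(\mu\in(0,1]\) and a number \(\tau'\) with \(2\pi\mu<\tau'<\tau\). Apply Lemma \ref{lem:example} with \(\tau'\) and \(N=\lfloor(\log d)/\tau'\rfloor\). The dimension is at most \(d\), and \(N^{-1}+8N^{-2}\le\tau/\log d\) for large \(d\). Hence the lower limit is at least \((1+\mu)/2\). Let \(\mu\) tend to \(\min\{1,\tau/(2\pi)\}\).
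\end{proof}

\begin{theorem}\label{thm:moments}
The constants \(C_r(d)\) have the following behaviour.
\begin{enumerate}
\item[(i)] For every fixed \(r>0\), as \(d\to\infty\),
\[
   C_r(d)=\Bigl(\frac1\pi+o(1)\Bigr)\log d.
\]
The same holds when \(r=r(d)\ge1\) and \(\log r=o(\log d)\).
\item[(ii)] There are absolute constants \(c_1,c_2>0\) such that, for all \(r\ge1\) and \(d\ge1\),
\[
   c_1\log(2+d/r)\le C_r(d)\le c_2\log(2+d/r).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove both lower bounds first, and then the two upper bounds.

Fix \(\tau>2\pi\), and let \((X,Y)\) be the pair in Lemma \ref{lem:example} with \(\mu=1\). Unit vectors satisfy \(\norm{x-y}\ge2-\norm{x+y}\). Hence, for fixed \(0<r<1\),
\[
   \E\norm{X+Y}^r\le(1+o(1))N^{-r},
   \qquad
   \E\norm{X-Y}^r\ge2^r-o(1).
\]
Thus \(C_r(d)\ge(2-o(1))N\) when \(d\ge e^{\tau N}\).

For \(r\ge1\), concatenate \(q=\lceil r\rceil N^2\) independent copies of \((X,Y)\), and give \(E^q\) the norm \(q^{-1}\sum_i\norm{x_i}\). The resulting unit vectors \(X',Y'\) form a positive pair, because their probability matrix is a Kronecker power. Let \(Z\) count the copies in which the event in Lemma \ref{lem:example} fails. It is binomial with mean at most \(2r\), so
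\[
   \E Z^r\le(r/e)^r\,\E e^Z\le(r/e)^re^{2(e-1)r}\le(12r)^r.
\]
Since \(\norm{X'+Y'}\le N^{-1}+8N^{-2}+2Z/q\), we obtain
\[
   \norm{X'+Y'}_{L_r}\le N^{-1}+32N^{-2}.
\]
Thus \(C_r(d)\ge(2-o(1))N\) when \(d/r\ge2N^2e^{\tau N}\), uniformly in \(r\ge1\). Taking the largest admissible \(N\) and letting \(\tau\downarrow2\pi\) proves the lower bounds in (i). It also proves the lower bound in (ii) when \(d/r\) is large. For bounded \(d/r\), independent random signs give \(C_r(d)\ge1\).

Next we prove the upper bound in (i). Let \((X,Y)\) be a finitely supported positive pair, and let \(S\) be the set of its non-zero values. Write \(\Gamma(x,y)=\sqrt{\norm x\norm y}\), and use the same letter for \(\Gamma(X,Y)\). We have
\begin{equation}\label{eq:geometric}
   \norm{x-y}\le\norm x+\norm y\le2\Gamma(x,y)+\norm{x+y},
\end{equation}
so it is enough to bound \(\norm\Gamma_{L_r}\). Take \(K\) from Lemma \ref{lem:kernel} with \(D=\sqrt d\), and set \(K=0\) when an argument is zero. The function
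\[
   \Theta(z)^r-1=\exp\Bigl(2r\sum_{l\text{ odd}}\frac{z^l}l\Bigr)-1
\]
has non-negative Taylor coefficients. By the Schur product theorem, the kernel
\begin{equation}\label{eq:power}
   \Gamma^r\{\Theta(K)^r-1\}
\end{equation}
is positive semi-definite. Put \(\Lambda=(1+\gamma)(\log d)/(2\pi)\) and \(s=\min\{r,1\}\). Positivity and \eqref{eq:kernel} give
\[
   \norm\Gamma_{L_r}^s\le\norm{\Gamma\,\Theta(K)}_{L_r}^s
   \le\gamma^s\norm\Gamma_{L_r}^s+\Lambda^s\norm{X+Y}_{L_r}^s.
\]
By \eqref{eq:geometric}, for all \(d\) sufficiently large in terms of \(\gamma\),
\[
   C_r(d)^s\le1+\frac{(2\Lambda)^s}{1-\gamma^s}.
\]
Letting \(d\to\infty\) and then \(\gamma\downarrow0\) completes the proof of (i).

It remains to prove the upper bound in (ii). Put \(t=\max\{1,d/r\}\), and let \(\abs\cdot\) denote the Euclidean norm in Lemma \ref{lem:pisier} and its dual. For each \(x\in S\), choose \(g_x\in E^*\) of norm \(1\) with \(g_x(x)=\norm x\). We can divide \(S\) into \(n\le e^{2c_0r}\) classes so that any two members \(x,y\) of a class satisfy
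\[
   \Bigl|\frac x{\norm x}-\frac y{\norm y}\Bigr|\le2t,
   \qquad
   \abs{g_x-g_y}\le2t.
\]
Fix a class \(S_0\), and let \(x_0\) and \(g_0\) be the normalized vector and the functional of one of its members. On the Euclidean space \(E\oplus\R^2\), define, for \(x,y\in S_0\),
\[
   J(x)=\Bigl(\frac{x-\norm xx_0}{2t},\ g_0(x),\ \norm x\Bigr),
   \qquad
   f_y(\xi,a,b)=(g_y-g_0)(2t\xi+bx_0)+a.
\]
Then \(\abs{J(x)}\le2\norm x\), \(\abs{f_y}\le7t^2\), and \(f_y(J(x))=g_y(x)\). Let \(D=D_1t^4\), where \(D_1\) is a large absolute constant, and let \(\eta=7t^2/D\le7/\sqrt D\le1/2\). The norm
\[
   \norm\zeta_{S_0}=\max\Bigl\{\eta\abs\zeta,\ \max_{y\in S_0}\abs{f_y(\zeta)}\Bigr\}
\]
is \(D\)-Euclidean. For \(x,y\in S_0\), using \eqref{eq:geometric} in the second relation,
\[
   \norm{J(x)}_{S_0}=\norm x,
   \qquad
   \norm{J(x)+J(y)}_{S_0}\le\norm{x+y}+4\eta\,\Gamma(x,y).
\]
Apply Lemma \ref{lem:kernel} to \(J(S_0)\) with \(\gamma=1/4\). If \(D_1\) is large enough, then \(\eta\log D\le1/16\), and we obtain a positive semi-definite kernel \(K\) on \(S_0\) with
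\[
   \Gamma(x,y)\,\Theta(K(x,y))\le\tfrac12\Gamma(x,y)+\norm{x+y}\log D.
\]

Let \(\chi(x,y)\) indicate that \(x\) and \(y\) lie in the same class. The direct sum of the kernels \eqref{eq:power} over the classes is positive semi-definite. Hence
\[
   \norm{\Gamma\chi}_{L_r}\le\tfrac12\norm{\Gamma\chi}_{L_r}+\norm{X+Y}_{L_r}\log D.
\]
The kernel \(\Gamma^r(\chi-1/n)\) is also positive semi-definite, by the Cauchy--Schwarz inequality. Therefore
\[
   \norm\Gamma_{L_r}\le n^{1/r}\norm{\Gamma\chi}_{L_r}
   \le2e^{2c_0}\log(D_1t^4)\,\norm{X+Y}_{L_r}.
\]
Together with \eqref{eq:geometric}, this proves (ii).
\end{proof}

\begin{remark}
Theorem \ref{thm:moments} is unchanged if the pairs are required to have joint densities. Given a finitely supported positive pair, let \(\xi,\xi'\) be uniform on the unit ball, independent of each other and of \((X,Y)\). The pair \((X+\varepsilon\xi,Y+\varepsilon\xi')\) has a density. It is positive, since its quadratic form at \(f\) is that of \((X,Y)\) at \(x\mapsto\E f(x+\varepsilon\xi)\). Its moments converge to those of \((X,Y)\) as \(\varepsilon\downarrow0\).
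\end{remark}

\begin{remark}
On the real line, the failure of \eqref{eq:basic} for \(r>2\) can be measured exactly:
\[
   C_r(1)=2^{1/2-1/r},\qquad r\ge2.
\]
Let \(\varphi(x)=\operatorname{sgn}(x)\abs x^{r/2}\). For all real \(x,y\),
\[
   \abs{x-y}^r\le2^{r/2-1}\bigl\{\abs{x+y}^r-2^r\varphi(x)\varphi(y)\bigr\}.
\]
This follows from \((x+y)^2=(x-y)^2+4xy\), by superadditivity of \(t\mapsto t^{r/2}\) when \(xy\ge0\) and by convexity when \(xy<0\). Taking expectations gives the upper bound. The display is an equality for \(x,y\in\{1+\sqrt2,1-\sqrt2\}\). Hence the constant is attained by independent copies of the variable on these two points for which \(\E\varphi(X)=0\).
\end{remark}

\end{document}
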